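# How Much Can Relevance Reduce the Search Space When Labels Are Noisy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevant subgroup discovery discards every subgroup that is dominated by another one. For suitably chosen labels, this makes the set of subgroups exponentially smaller. We ask how much of the reduction survives label noise. We allow arbitrary binary features and assume that the labels are independent, with each record taking either class with probability at least $\eta$. The answer is governed by the size $d$ of the largest contranominal scale in the data. The expected number of relevant subgroups is at least $\eta^d$ times the expected number of subgroups closed on the positives, and at least $(\eta/2)^d$ times the number of closed subgroups. It is also at least $1/e$ times the expected number of closed subgroups in a random sample of rate $\eta/d$. The first constant is optimal, the second is optimal for $\eta=1/2$, and for $d\ge2$ the sampling rate is optimal up to a constant factor. With weaker constants, we extend the comparison with closed subgroups to typical labelings, to the top-$k$ subgroups of a linear quality function with a fixed reference rate, and to arbitrary description languages of bounded VC dimension.

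## 1 Introduction

Subgroup discovery looks for conjunctions of features that select many positive and few negative records. The theory of relevance [15, 5] removes redundancy from its output: a subgroup is dropped if another one covers all of its positives and no additional negative. This leads to three nested collections,

$$\mathcal R\subseteq\mathcal C^+\subseteq\mathcal C,$$

namely the relevant subgroups, the subgroups closed on the positives, and the closed subgroups.

Grosskreutz and Paurat [7] search $\mathcal C^+$ instead of $\mathcal C$. They support this choice with a dataset in which $\mathcal C^+$ is exponentially smaller (their Proposition 5). That dataset has two special properties. Its feature matrix contains a large *contranominal scale*, a square submatrix with zeros exactly on the diagonal. Its labels are also chosen to match the matrix.

Labels in applications are rarely free of chance, so we ask which of the two properties matters. Can relevance still remove almost all closed subgroups after a small fraction of the labels has been flipped at random? If so, which feature matrices allow it?

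In this paper, we show that under independent noise a large contranominal scale is the only possible cause of a large reduction. If the largest scale has size $d$, the ratios between the expected sizes of the three collections are bounded in terms of $d$ and the noise level $\eta$ alone. They depend neither on the number of records nor on the number of features. Without noise this fails already for $d=1$.

Our main result is a single inequality, with an optimal constant, between the relevant subgroups of a labeled dataset and the closed subgroups of an unlabeled random sample. Figure 1 lists its consequences. The last row is informative even when $d$ is large: up to a factor $e$, relevance removes no more subgroups than keeping an $\eta/d$ fraction of the records would.

| Compared with | $\mathbb E\lvert\mathcal R\rvert$ is at least this multiple | Tightness |
|---|---|---|
| $\mathbb E\lvert\mathcal C^+\rvert$ | $\eta^d$ | optimal |
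| $\lvert\mathcal C\rvert$ | $(\eta/2)^d$ | optimal for $\eta=1/2$, otherwise within $2^d$ |
| $\lvert\mathcal C\rvert$, all labels with the same positive rate $\pi$ | $(\pi(1-\pi))^d$ | optimal |
| expected number of closed subgroups in a sample of rate $\eta/d$ | $1/e$ | rate optimal up to a constant, for $d\ge2$ |

*Figure 1: Lower bounds for independent labels that take each class with probability at least $\eta$.*

Section 2 fixes the definitions, and Section 3 describes the noise model and the obstacles to a direct argument. Section 4 proves the main inequality and its extensions. Section 5 gives the matching constructions.

### 1.1 Related Work

Garriga et al. [5] showed that relevant subgroups are closed on the positives. The algorithms in [7, 8] combine this fact with pruning, and Seki and Yamada [18] add further dominance checks. Grosskreutz [6] avoids the worst-case gap between $\mathcal C^+$ and $\mathcal R$ by an output-polynomial algorithm. A stricter relevance criterion, aimed at a smaller output, is proposed in [9]. To our knowledge, this literature contains no lower bound on the number of relevant subgroups under noisy labels.

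For unlabeled data, Albano and Chornomaz [1] bound the number of closed sets in terms of the largest contranominal scale and the size of the data. We use the same parameter to bound a ratio. The probability that a pattern stays closed in a random sample is known as stability [14] or robustness [20], and it appears in our proofs. Our noise model follows the idea of smoothed analysis [19]. Results in that area, such as [2], typically show that perturbing numerical coefficients makes a Pareto set small. Here, perturbing labels forces a Pareto set to be large.

We borrow several standard tools:

- small spanning sets in intersection-closed classes [11];
- the random sampling technique of Clarkson and Shor [4];
- edge counting in the one-inclusion graph [10];
- the halving argument for witness sets [13];
- the induction in Sauer's lemma [17].

All instances that we need are proved below.

## 2 Preliminaries

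We work with sets of records rather than with descriptions, so equivalent descriptions are counted once.

### 2.1 Subgroups and Closure

A database $DB$ consists of $m$ records with $n$ binary features. The *extension* of a conjunction of features is the set of records satisfying it. Let $\mathcal C$ be the family of all extensions. It contains $DB$, is closed under intersection, and is in bijection with the closed subgroup descriptions [3, 12].

For $T\subseteq DB$, let $\mathrm{cl}(T)$ be the smallest extension containing $T$. A set $S\subseteq DB$ **spans** an extension $A$ if $\mathrm{cl}(A\cap S)=A$. Let $c(S)$ be the number of extensions spanned by $S$.

Every trace $T=A\cap S$ of an extension comes from exactly one extension spanned by $S$, namely $\mathrm{cl}(T)$. Hence $c(S)$ is also the number of traces on $S$, that is, the number of closed subgroups of the sub-database $S$.

A *sample of rate* $t$, written $S_t$, contains each record independently with probability $t$.

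### 2.2 The Theory of Relevance

A labeling splits $DB$ into positives $D^+$ and negatives $D^-$. The subgroups closed on the positives correspond to the family $\mathcal C^+$ of extensions spanned by $D^+$.

**Definition 1.** *A set $B$ of records* dominates *a set $A$ if $A\cap D^+\subseteq B$ and $B\cap D^-\subseteq A$. An extension is* relevant *if no other extension dominates it. The family of relevant extensions is $\mathcal R$.*

We say that $N\subseteq DB$ **blocks** an extension $B$ if every extension $B'\supsetneq B$ contains a record of $N\setminus B$. Part (a) of the next lemma restates the characterization of Garriga et al. [5].

**Lemma 1.**

*(a) An extension is relevant if and only if $D^+$ spans it and $D^-$ blocks it.*

*(b) For every extension $A$ and every $N\subseteq DB$, there is an extension $B\supseteq A$ that is blocked by $N$ and satisfies $(B\setminus A)\cap N=\emptyset$.*

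*Proof.* (a) If $D^+$ does not span $B$, then $\mathrm{cl}(B\cap D^+)$ is a different extension that dominates $B$. If $D^-$ does not block $B$, then some strictly larger extension adds only positives and dominates $B$.

Conversely, let both conditions hold and let the extension $X$ dominate $B$. Then $X\supseteq\mathrm{cl}(B\cap D^+)=B$, and $X\setminus B$ contains no negative. As $B$ is blocked, $X=B$.

(b) Take $B$ maximal among the extensions containing $A$ with $(B\setminus A)\cap N=\emptyset$. □

Whether $B$ is spanned depends only on the records inside $B$. Whether it is blocked depends only on the records outside $B$. We will use this separation repeatedly.

### 2.3 Contranominal Scales

**Definition 2.** *A* contranominal scale *of size $k$ consists of records $r_1,\dots,r_k$ and features $f_1,\dots,f_k$ such that $f_i(r_j)=0$ exactly when $i=j$. The* dimension *$d$ of the database is the largest size of such a scale.*

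The dimension does not depend on the labels, and it equals the VC dimension of $\mathcal C$ [1]. If no record has more than $h$ ones, then $d\le h+1$. This covers data with $h$ nominal attributes and one feature per value. We assume $d\ge1$, since otherwise $|\mathcal C|=|\mathcal R|=1$.

**Lemma 2.** *Let $B$ be an extension.*

*(a) Every set that spans $B$ has a subset of size at most $d$, contained in $B$, that spans $B$.*

*(b) Let $S$ be a random set of records. Suppose that, given $S$, the set $S'$ keeps each record of $S$ independently with probability at least $t$. Then*
$$\Pr[S'\text{ spans }B]\ge t^d\,\Pr[S\text{ spans }B].$$
*In particular, $\mathbb E\,c(S')\ge t^d\,\mathbb E\,c(S)$.*

*(c) For $0<x<1$,*
$$\sum_{A\in\mathcal C,\ A\subseteq B}x^{|B\setminus A|}\le(1-x)^{-d}.$$

*Proof.* (a) Take a minimal spanning subset $T$. It lies in $B$, and no $r\in T$ belongs to $\mathrm{cl}(T\setminus\{r\})$. So for each $r\in T$, some feature is false on $r$ and true on the rest of $T$. These features form a scale of size $|T|$.

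(b) Condition on an $S$ that spans $B$, and fix a subset as in (a). It survives with probability at least $t^d$. Summing over $B$ gives the second claim.

(c) Let $S=S_{1-x}$. The event $\mathrm{cl}(S\cap B)=A$ says that $S$ avoids $B\setminus A$ and spans $A$. By (b), it has probability at least $x^{|B\setminus A|}(1-x)^d$. These events are disjoint for different $A$. □

For every extension $A$, we fix a set $\sigma(A)\subseteq A$ of at most $d$ records with $\mathrm{cl}(\sigma(A))=A$.

## 3 Relevance under Label Noise

The features are fixed and arbitrary. Only the labels are random.

**Definition 3.** *Let $0<\eta\le1/2$. The labels are* $\eta$-noisy *if they are independent and each record $r$ is positive with a probability $\pi_r\in[\eta,1-\eta]$.*

One example is an arbitrary labeling in which every label is flipped independently with probability $\eta$. Another is a model, such as logistic regression, whose class probabilities stay in $[\eta,1-\eta]$. The labels may thus depend strongly on the features.

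### 3.1 An Illustrative Example

Consider $L$ patients ordered by age, with one feature "younger than patient $j$" for each $j$. The extensions are the $L+1$ initial segments, and $d=1$. Table 1 shows one labeling.

| Last patient in the segment | none | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Label | | + | + | − | + | + | − |
| Closed on the positives | ✓ | ✓ | ✓ | | ✓ | ✓ | |
| Relevant | | | ✓ | | | ✓ | |

*Table 1: Seven closed subgroups, of which five are closed on the positives and two are relevant.*

Apart from the two extreme segments, a segment is relevant exactly when its last patient is positive and the next one is negative. If only the first patient is negative and $L\ge2$, then $|\mathcal C^+|=L$ and $|\mathcal R|=2$. So without noise, the reduction is unbounded even for $d=1$. Flipping labels creates sign changes along the whole sequence, and in expectation a constant fraction of the segments becomes relevant.

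### 3.2 Challenges and Pitfalls

The example suggests showing that each closed subgroup is relevant with a probability bounded in terms of $\eta$ and $d$. Alternatively, one could bound the number of subgroups that a relevant subgroup dominates.

Both statements are false. Take a single nominal attribute with a different value for each of $m\ge2$ records, so that $d=2$.

1. The empty extension is relevant only if all $m$ records are negative, which is exponentially unlikely.
2. A positive singleton dominates every negative singleton.

Moreover, bounding the two steps $\mathcal C\to\mathcal C^+$ and $\mathcal C^+\to\mathcal R$ separately costs $\eta^d$ for each step. The correct dependence on $\eta$ for both steps together is $\eta^d$, not $\eta^{2d}$.

## 4 Our Approach

We temporarily give some records both labels. This guarantees many relevant subgroups, and we then bound the cost of withdrawing the additional labels.

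### 4.1 Records with Two Labels

**Lemma 3.** *Let $P\cup N=DB$, where $P$ and $N$ may overlap. Then at least $c(P\cap N)$ extensions are spanned by $P$ and blocked by $N$.*

*Proof.* Put $S=P\cap N$. For each extension $A$ spanned by $S$, choose $B$ by Lemma 1(b). Then $N$ blocks $B$. The set $B\setminus A$ avoids $N$, so it lies in $P$.

The closure of $B\cap P$ contains $\mathrm{cl}(A\cap S)=A$, and it contains $B\setminus A$. Hence $P$ spans $B$.

Finally, $B\cap S=A\cap S$, so $A=\mathrm{cl}(B\cap S)$ is determined by $B$. Different $A$ therefore give different $B$. □

### 4.2 The Main Bound

**Theorem 4.** *Let the database have dimension $d$ and $\eta$-noisy labels, and let $\lambda>0$. Let $S$ contain each record $r$ independently with a probability*
$$\rho_r\le\min\{\lambda\pi_r,\ 1-\pi_r\}.$$
*Then*
$$\mathbb E|\mathcal R|\ \ge\ (1+\lambda)^{-d}\ \mathbb E\,c(S).$$

*Proof.* Color the records independently. Record $r$ is white with probability $\pi_r$, gray with probability $\rho_r$, and black otherwise. Let $D^+$ be the white records and $S$ the gray ones, and put $P=D^+\cup S$. Then $P\cup D^-=DB$ and $P\cap D^-=S$.

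Given $P$, each record of $P$ is white independently, with probability $\pi_r/(\pi_r+\rho_r)\ge1/(1+\lambda)$. By Lemma 2(b), every extension $B$ satisfies
$$\Pr[D^+\text{ spans }B]\ge(1+\lambda)^{-d}\,\Pr[P\text{ spans }B].$$

Both spanning events depend only on the colors inside $B$. Each is therefore independent of the event that $D^-$ blocks $B$. Using Lemma 1(a) in the first line and Lemma 3 in the last,

$$
\begin{aligned}
\mathbb E|\mathcal R|&=\sum_{B}\Pr[D^+\text{ spans }B]\,\Pr[D^-\text{ blocks }B]\\
&\ge(1+\lambda)^{-d}\sum_B\Pr[P\text{ spans }B\text{ and }D^-\text{ blocks }B]\\
&\ge(1+\lambda)^{-d}\,\mathbb E\,c(S).
\end{aligned}
$$
□

The rows of Figure 1 correspond to different choices of the sample.

**Corollary 5.** *For dimension $d$ and $\eta$-noisy labels:*

*(a) $\mathbb E|\mathcal R|\ge\eta^d\,\mathbb E|\mathcal C^+|$.*

*(b) $\mathbb E|\mathcal R|\ge(\eta/2)^d\,|\mathcal C|$.*

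*(c) If all $\pi_r$ equal $\pi$, then $\mathbb E|\mathcal R|\ge(\pi(1-\pi))^d\,|\mathcal C|$.*

*(d) $\mathbb E|\mathcal R|\ge e^{-1}\,\mathbb E\,c(S_{\eta/d})$.*

*Proof.* (a) Take $\lambda=\eta/(1-\eta)\le1$ and $\rho_r=\lambda\pi_r$. Then $\rho_r\le\eta\le1-\pi_r$. The sample has the same distribution as the result of keeping each positive with probability $\lambda$. So $\mathbb E\,c(S)\ge\lambda^d\,\mathbb E|\mathcal C^+|$ by Lemma 2(b), and $\lambda/(1+\lambda)=\eta$.

(b) Take $\lambda=1$ and $\rho_r=\eta$. Lemma 2(b) gives $\mathbb E\,c(S)\ge\eta^d|\mathcal C|$.

(c) Take $\rho_r=1-\pi$ and $\lambda=(1-\pi)/\pi$, and argue as in (b).

(d) Take $\lambda=1/d$ and $\rho_r=\eta/d$, and use $(1+1/d)^d\le e$. □

We obtain a converse to the example in [7].

**Corollary 6.** *Let a database of dimension $d$ have $\eta$-noisy labels. Let $g$ be the largest value of $|\mathcal C|/\mathbb E|\mathcal R|$ among the databases obtained from it by deleting records. Then $2^d\le g\le(2/\eta)^d$.*

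*Proof.* Deleting records does not increase the dimension, so Corollary 5(b) gives the upper bound. For the lower bound, keep only the records of a largest scale. All $2^d$ subsets of them are extensions. For every labeling, the set of positives dominates all other extensions, so $|\mathcal R|=1$. □

### 4.3 Properties

We now consider running time, typical labelings, the best subgroups, and other description languages.

#### 4.3.1 Runtime Complexity

For fixed $k$, the top-$k$ algorithm of [7] spends time $O(n^2m)$ on each member of $\mathcal C^+$ that it visits. By Corollary 5(a), its expected running time under $\eta$-noisy labels is
$$O\big(\eta^{-d}\,\mathbb E|\mathcal R|\;n^2m\big),$$
even if nothing is pruned. Likewise, when all relevant subgroups are listed, a method that visits only $\mathcal R$ saves at most a factor $\eta^{-d}$ in expected nodes over a traversal of $\mathcal C^+$.

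#### 4.3.2 Typical Labelings

An expectation can be large because of rare outcomes. The next theorem shows that most labelings leave many relevant subgroups. We first need a lower tail bound for samples.

**Lemma 7.** *For $0<t\le1$, we have $\mathbb E\big[\,|\mathcal C|/c(S_t)\,\big]\le t^{-2d}$.*

*Proof.* For $r\in S$, let $e_r=c(S)-c(S\setminus\{r\})$. This counts the extensions spanned by $S$ but not by $S\setminus\{r\}$. By Lemma 2(a), an extension is counted for at most $d$ records $r$. Hence $\sum_{r\in S}e_r\le d\,c(S)$.

A trace on $S\setminus\{r\}$ comes from at most two traces on $S$, so $c(S\setminus\{r\})\ge c(S)/2$. Therefore
$$\sum_{r\in S}\Big(\frac1{c(S\setminus\{r\})}-\frac1{c(S)}\Big)\le\sum_{r\in S}\frac{2e_r}{c(S)^2}\le\frac{2d}{c(S)}.$$

Let $h(t)=\mathbb E[1/c(S_t)]$. Differentiating with respect to the inclusion probability of each record gives
$$h'(t)=\frac1t\,\mathbb E\sum_{r\in S_t}\Big(\frac1{c(S_t)}-\frac1{c(S_t\setminus\{r\})}\Big)\ge-\frac{2d}{t}\,h(t).$$
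Thus $t^{2d}h(t)$ is nondecreasing, and it is at most $h(1)=1/|\mathcal C|$. □

**Theorem 8.** *For dimension $d$, $\eta$-noisy labels and $0<\delta<1$, with probability at least $1-\delta$,*
$$|\mathcal R|\ge(\delta/2)^3\,(\eta^3/2)^{2d}\,|\mathcal C|.$$

*Proof.* For an extension $B$, let $z(B)$ count the extensions $A\subseteq B$ with $B\setminus A\subseteq D^+$. Put $Z=\sum_{B\in\mathcal C}z(B)^2$.

For $A\in\mathcal C^+$, apply Lemma 1(b) with $N=D^-$. The resulting $B$ is blocked by $D^-$ and spanned by $D^+$, so it is relevant. Also, $A$ is counted by $z(B)$. By the Cauchy–Schwarz inequality,
$$|\mathcal C^+|^2\le\Big(\sum_{B\in\mathcal R}z(B)\Big)^2\le|\mathcal R|\,Z.\tag{4.1}$$

Let $x=\sqrt{1-\eta}\le1-\eta/2$. Two extensions $A_1,A_2\subseteq B$ are both counted by $z(B)$ with probability at most
$$(1-\eta)^{\max\{|B\setminus A_1|,\,|B\setminus A_2|\}}\le x^{|B\setminus A_1|}\,x^{|B\setminus A_2|}.$$
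Lemma 2(c) gives $\mathbb E\,z(B)^2\le(2/\eta)^{2d}$, and so $\mathbb E Z\le(2/\eta)^{2d}|\mathcal C|$.

The set $D^+$ can be coupled to contain a sample of rate $\eta$. So Lemma 7 gives $\mathbb E[\,|\mathcal C|/|\mathcal C^+|\,]\le\eta^{-2d}$.

By Markov's inequality, with probability at least $1-\delta$ we have both
$$Z\le(2/\delta)(2/\eta)^{2d}|\mathcal C|\qquad\text{and}\qquad|\mathcal C^+|\ge(\delta/2)\,\eta^{2d}|\mathcal C|.$$
Substituting into (4.1) proves the claim. □

#### 4.3.3 The Top-k Subgroups

The bounds so far would be compatible with relevance removing almost all of the *good* subgroups. We rule this out, in expectation, for the linear quality function
$$q(A)=|A\cap D^+|-p_0|A|,$$
where $p_0$ is a constant. This is the Piatetsky-Shapiro function with the reference rate fixed in advance instead of estimated from the labels. For $p_0=0$, it ranks by positive support. Ties are broken by a fixed order on $\mathcal C$.

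**Theorem 9.** *Let the database have dimension $d$ and $\eta$-noisy labels. Let $0\le p_0\le1-\eta$ and $1\le k\le|\mathcal C|$. Then the expected number of relevant subgroups among the top-$k$ closed subgroups is at least $(\eta^2/6)^d\,k$.*

*Proof.* Let $H_A$ be the event that $A$ is among the top $k$. Fix an extension $B$ and the labels outside $B$, and write $\Pr'$ for the probability over the labels inside $B$. For an extension $A\subseteq B$, let
$$G_{A,B}=H_A\cap\{B\setminus A\subseteq D^+\}.$$
On this event, $q(B)\ge q(A)+\eta|B\setminus A|$. In particular, $G_{A,B}\subseteq H_B$.

*Step 1: sets close to $B$.* Call $A$ near if $|B\setminus A|\le d/\eta$. By Lemma 2(c) with $x=1/(1+\eta)$, the number of near sets is at most
$$x^{-d/\eta}(1-x)^{-d}\le\big(e(1+\eta)/\eta\big)^d\le(5/\eta)^d.$$
The probabilities of their events $G_{A,B}$ therefore sum to at most $(5/\eta)^d\Pr'[H_B]$.

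*Step 2: the remaining sets.* Let $|B\setminus A|>d/\eta$. Let $G^*_A$ consist of the labelings obtained from a labeling in $G_{A,B}$ by making all of $\sigma(A)$ negative.

The event that a labeling agrees outside $\sigma(A)$ with some labeling in $G_{A,B}$ contains $G_{A,B}$, and it is independent of the labels on $\sigma(A)$. Hence $\Pr'[G^*_A]\ge\eta^d\Pr'[G_{A,B}]$.

On $G^*_A$ we have $\sigma(A)\subseteq B\cap D^-\subseteq A$, so $A=\mathrm{cl}(B\cap D^-)$. The events $G^*_A$ are thus disjoint.

Before the relabeling, $q(B)>q(A)+d$. The relabeling lowers $q(B)$ by at most $d$ and raises no quality. Afterwards, only sets that were originally ranked before $A$ can be ranked before $B$. Hence $G^*_A\subseteq H_B$.

It follows that the remaining sets contribute at most $\eta^{-d}\Pr'[H_B]$. Together with Step 1,
$$\sum_{A\subseteq B}\Pr{}'[G_{A,B}]\le(6/\eta)^d\,\Pr{}'[H_B].\tag{4.2}$$

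*Step 3: spanning.* Making a record of $B$ positive raises $q(B)$ at least as much as any other quality, so it preserves $H_B$. The event that $H_B$ holds after making all of $\sigma(B)$ positive thus contains $H_B$. It is also independent of the labels on $\sigma(B)$. Therefore
$$\Pr{}'[H_B\text{ and }D^+\text{ spans }B]\ge\eta^d\,\Pr{}'[H_B].\tag{4.3}$$

*Step 4: summation.* By Lemma 1(b), whenever $H_A$ holds, $G_{A,B}$ holds for some $B$ blocked by $D^-$. Blocking depends only on the labels outside $B$. We average (4.2) and (4.3) over the outside labelings that block $B$ and apply Lemma 1(a):

$$
\begin{aligned}
k=\sum_A\Pr[H_A]&\le\sum_B\sum_{A\subseteq B}\Pr[G_{A,B}\text{ and }D^-\text{ blocks }B]\\
&\le(6/\eta^2)^d\sum_B\Pr[H_B\text{ and }B\in\mathcal R].
\end{aligned}
$$
□

#### 4.3.4 Length Limits and Other Languages

Under a limit on the description length, the available extensions need not be closed under intersection. If relevance is judged within the restricted language, Lemma 1 no longer applies. We therefore give a separate argument for an arbitrary nonempty family $\mathcal F$ of sets of records.

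Let $\mathcal R(\mathcal F)$ consist of the members of $\mathcal F$ that no other member dominates. Write $\mathcal F|_S=\{A\cap S:A\in\mathcal F\}$. The *VC dimension* of $\mathcal F$ is the largest size of an $S$ for which $\mathcal F|_S$ contains all subsets of $S$.

A set $K$ *isolates* $A\in\mathcal F$ if no other member has the same trace on $K$. Let $u_t(\mathcal F)$ be the expected number of members isolated by $S_t$.

**Lemma 10.** *Let $\mathcal F$ be nonempty with VC dimension at most $v$. Then:*

*(a) $\mathbb E\big|\mathcal F|_{S_t}\big|\ge t^v|\mathcal F|$ for $0<t\le1$.*

*(b) $u_{1/4}(\mathcal F)\ge1/|\mathcal F|$.*

*(c) $u_{1/2}(\mathcal F)\ge9^{-v}|\mathcal F|$.*

*Proof.* (a) We use induction on the number of records. The case of no records is trivial. Pick a record $r$ and put
$$\mathcal F'=\{A\setminus\{r\}:A\in\mathcal F\},\qquad\mathcal F''=\{A\in\mathcal F:r\notin A,\ A\cup\{r\}\in\mathcal F\}.$$
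Then $|\mathcal F|=|\mathcal F'|+|\mathcal F''|$. The VC dimension of $\mathcal F'$ is at most $v$, and that of $\mathcal F''$, if it is nonempty, is at most $v-1$.

If $r\notin S_t$, the family $\mathcal F$ has as many traces as $\mathcal F'$. If $r\in S_t$, it has at least one more for each trace of $\mathcal F''$. The expectation is thus at least $t^v|\mathcal F'|+t\cdot t^{v-1}|\mathcal F''|$.

(b) We use induction on $|\mathcal F|$. A single member is always isolated. Otherwise, some record $r$ splits $\mathcal F$ into nonempty parts $\mathcal F_0$ and $\mathcal F_1$, according to whether a member contains $r$. If $r$ is sampled, a member is isolated in $\mathcal F$ exactly when it is isolated in its part. Isolation within a part does not depend on $r$. Hence
$$u_{1/4}(\mathcal F)\ge\frac14\Big(\frac1{|\mathcal F_0|}+\frac1{|\mathcal F_1|}\Big)\ge\frac1{|\mathcal F|}.$$

(c) The union of independent samples $S_{1/3}$ and $S_{1/4}$ has rate $1/2$. Condition on $S_{1/3}$, and partition $\mathcal F$ into classes $\mathcal G_1,\dots,\mathcal G_T$ by their traces on it. A member is isolated by the union exactly when $S_{1/4}$ isolates it within its class.

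By (b) and the Cauchy–Schwarz inequality, the conditional expectation is at least $\sum_i1/|\mathcal G_i|\ge T^2/|\mathcal F|$. Finally, $\mathbb E\,T^2\ge(\mathbb E\,T)^2\ge9^{-v}|\mathcal F|^2$ by (a). □

**Theorem 11.** *For every nonempty family $\mathcal F$ of VC dimension $v$ and $\eta$-noisy labels,*
$$\mathbb E|\mathcal R(\mathcal F)|\ge(2\eta/9)^v\,|\mathcal F|.$$

*Proof.* First let all labels be fair coin flips. For $A\in\mathcal F$, let
$$K_A=(A\cap D^+)\cup(D^-\setminus A)$$
be the set of records that $A$ classifies correctly. A set dominates $A$ exactly when it agrees with $A$ on $K_A$. So $A$ is undominated exactly when $K_A$ isolates it. For each fixed $A$, the set $K_A$ is a sample of rate $1/2$. Lemma 10(c) gives
$$\mathbb E|\mathcal R(\mathcal F)|=u_{1/2}(\mathcal F)\ge9^{-v}|\mathcal F|.$$

Next, for every labeling and every $S$, we have $|\mathcal R(\mathcal F)|\ge|\mathcal R(\mathcal F|_S)|$. To see this, let $A\cap S$ be an undominated trace. Dominance is a partial order, so some undominated $B\in\mathcal F$ dominates $A$. Then $B\cap S$ dominates $A\cap S$ and must equal it. Distinct undominated traces thus come from distinct members of $\mathcal R(\mathcal F)$.

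Finally, generate $\eta$-noisy labels as follows. Draw $S=S_{2\eta}$ and give its records fair labels. If $\eta<1/2$, make every other record $r$ positive with probability $(\pi_r-\eta)/(1-2\eta)$. The family $\mathcal F|_S$ has VC dimension at most $v$, so the two preceding paragraphs and Lemma 10(a) give
$$\mathbb E|\mathcal R(\mathcal F)|\ge9^{-v}\,\mathbb E\big|\mathcal F|_S\big|\ge(2\eta/9)^v|\mathcal F|.$$
□

Conjunctions of bounded length define a subfamily of $\mathcal C$. For them, $v\le d$ whatever the length limit is.

## 5 Tightness of the Bounds

Two families of datasets show how far the constants can be improved.

### 5.1 The Constants

**Proposition 12.** *For every $d\ge1$, the following hold.*

- *The constant in Theorem 4 is optimal for every $\lambda$, taken over all noise levels.*
- *The constant in Corollary 5(a) is optimal for every $\eta$, and that in Corollary 5(c) for every $\pi$.*
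- *The constant in Corollary 5(b) cannot be raised above $(\eta(1-\eta))^d$.*

**Construction 1.** *Take records $(i,j)$ and features $f_{i,j}$ for $1\le i\le d$ and $1\le j\le L$. The feature $f_{i,j}$ is false exactly on the records $(i,j')$ with $j'\ge j$. Every record is positive with probability $\pi$.*

Features with the same $i$ are nested, so a scale uses at most one of them. The records $(i,1)$ and the features $f_{i,1}$ form a scale. The dimension is therefore $d$.

An extension consists of one initial segment for each $i$. The conditions of Lemma 1(a) apply to each segment separately, as in Section 3.1. Hence
$$|\mathcal C|=(1+L)^d,\qquad\mathbb E\,c(S_\rho)=(1+\rho L)^d,\qquad\mathbb E|\mathcal C^+|=(1+\pi L)^d,$$
$$\mathbb E|\mathcal R|=\big(1+(L-1)\pi(1-\pi)\big)^d.$$

Now let $L\to\infty$. For $\pi=1/(1+\lambda)$ and $\rho=1-\pi=\lambda\pi$, the ratio $\mathbb E|\mathcal R|/\mathbb E\,c(S_\rho)$ tends to $(1+\lambda)^{-d}$. For $\pi=1-\eta$, the ratio $\mathbb E|\mathcal R|/\mathbb E|\mathcal C^+|$ tends to $\eta^d$. For every $\pi$, the ratio $\mathbb E|\mathcal R|/|\mathcal C|$ tends to $(\pi(1-\pi))^d$, and $\pi=\eta$ gives the last claim. □

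For fair labels, the worst-case reduction from closed to relevant subgroups is thus exactly $4^d$, as a supremum over all databases of dimension $d$.

### 5.2 The Sampling Rate

**Proposition 13.** *For every $d\ge2$ and $0<\eta\le1/2$, there is a database of dimension $d$ with $\eta$-noisy labels such that $\mathbb E|\mathcal R|\le2$, while $\mathbb E\,c(S_\rho)\ge\rho d/(12\eta)$ for all $\rho\in[0,1]$.*

So any version of Corollary 5(d) with an absolute constant requires a rate of $O(\eta/d)$.

**Construction 2.** *Take $m=\max\{d,\lfloor(d-1)/(e\eta)\rfloor\}$ records, each positive with probability $\eta$. For every set of $d-1$ records, include a feature that is true exactly on that set.*

The extensions are $DB$ and all sets of at most $d-1$ records, and the dimension is $d$. If $m=d$, every set is an extension, and $|\mathcal R|=1$.

Now let $m>d$. If there are fewer than $d$ positives, then $D^+$ is an extension and again $|\mathcal R|=1$. Otherwise, Lemma 1(a) shows that every relevant extension other than $DB$ consists of exactly $d-1$ positives. Hence
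$$\mathbb E|\mathcal R|\le1+\binom m{d-1}\eta^{d-1}\le1+\Big(\frac{em\eta}{d-1}\Big)^{d-1}\le2.$$

Every sampled record spans its own singleton, so $\mathbb E\,c(S_\rho)\ge\rho m$. With $y=(d-1)/(e\eta)\ge d/(6\eta)$, we have
$$m\ge\max\{2,\lfloor y\rfloor\}\ge y/2\ge d/(12\eta).$$
□

## 6 Conclusions

We have shown that under independent label noise, the expected reduction achieved by relevance is controlled by the largest contranominal scale. At a fixed noise level, a class of datasets closed under deleting records has a bounded reduction exactly when its scales have bounded size. The kind of matrix used in [7] to exhibit an exponential saving is therefore necessary for an unbounded saving on noisy data.

This does not make relevance ineffective in practice, since $\eta^{-d}$ can be large for moderate $d$. It does show that, for fixed $d$ and $\eta$, relevance alone cannot stop the expected output from growing in proportion to the number of closed subgroups. This supports the use of stricter criteria such as that of [9].

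Three questions remain open. When the probabilities $\pi_r$ differ between records, the best constant in Corollary 5(b) lies between $(\eta/2)^d$ and $(\eta(1-\eta))^d$, and we have not determined it. For arbitrary languages and fair labels, the best constant lies between $9^{-v}$ and $4^{-v}$. Finally, Theorem 9 does not cover nonlinear quality functions or a reference rate estimated from the labels.

## References

[1] A. Albano and B. Chornomaz. Why concept lattices are large: extremal theory for generators, concepts, and VC-dimension. *Int. J. General Systems*, 46, 2017.

[2] R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.*, 69, 2004.

[3] M. Boley and H. Grosskreutz. Non-redundant subgroup discovery using a closure system. In *ECML/PKDD*, 2009.

[4] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

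[5] G. C. Garriga, P. Kralj, and N. Lavrač. Closed sets for labeled data. *J. Mach. Learn. Res.*, 9:559–580, 2008.

[6] H. Grosskreutz. Class relevant pattern mining in output-polynomial time. In *SDM*, 2012.

[7] H. Grosskreutz and D. Paurat. Fast discovery of relevant subgroups using a reduced search space. Fraunhofer IAIS, 2010.

[8] H. Grosskreutz and D. Paurat. Fast and memory-efficient discovery of the top-k relevant subgroups in a reduced candidate space. In *ECML/PKDD*, pages 533–548, 2011.

[9] H. Grosskreutz, D. Paurat, and S. Rüping. An enhanced relevance criterion for more concise supervised pattern discovery. In *KDD*, 2012.

[10] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.*, 115, 1994.

[11] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5, 1990.

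[12] B. Ganter and R. Wille. *Formal Concept Analysis: Mathematical Foundations*. Springer, 1999.

[13] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *J. Combin. Theory Ser. A*, 73, 1996.

[14] S. O. Kuznetsov. On stability of a formal concept. *Ann. Math. Artif. Intell.*, 49, 2007.

[15] N. Lavrač and D. Gamberger. Relevancy in constraint-based subgroup discovery. In *Constraint-Based Mining and Inductive Databases*, 2005.

[16] N. Lavrač, D. Gamberger, and V. Jovanoski. A study of relevance for learning in deductive databases. *J. Log. Program.*, 40:215–249, 1999. (The origin of the notion used in [15].)

[17] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.

[18] H. Seki and T. Yamada. A CbO-based algorithm for mining class relevant patterns. In *CLA*, CEUR Workshop Proceedings 2668, 2020.

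[19] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51, 2004.

[20] N. Tatti, F. Moerchen, and T. Calders. Finding robust itemsets under subsampling. *ACM Trans. Database Syst.*, 39, 2014. arXiv:1902.06743.
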